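\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=72pt]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand*{\defeq}{\coloneqq}
\newcommand*{\bE}{\mathbb{E}}
\newcommand*{\bN}{\mathbb{N}}
\newcommand*{\bP}{\mathbb{P}}
\newcommand*{\bR}{\mathbb{R}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\rd}{\mathrm{d}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\BS}{B_{\cS}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sign}{sign}
\renewcommand*{\leq}{\leqslant}
\renewcommand*{\geq}{\geqslant}
\setlist[enumerate]{nosep,label=(\alph*)}

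\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the Onsager--Machlup functionals of normalised random series and the extremals of Cameron--Martin and Besov embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
\noindent\textbf{Abstract.}
The simplest way to put a prior on the unit sphere of a function space is to divide a random function by its norm.
For centred Gaussian measures on Hilbert space, Lambley, Sullivan, and Taylor showed that the resulting Onsager--Machlup functional is finite only at leading eigenvectors of the covariance, and asked whether other measures degenerate too.
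We answer this question for random series in a separable Banach space whose sphere carries an angular metric.
The coefficients are i.i.d., with a symmetric unimodal density that is continuous in the interior of its support.
For expansions in a basis, whatever the tails, the maximum a posteriori estimators for all continuous potentials lie in a single closed, nowhere dense set.
For Gaussian measures, and for unconditionally convergent series with Weibull-type or bounded coefficients, these estimators must be extremals of the embedding of a Cameron--Martin or Besov-type space $E$ into the ambient space.
For unconditionally convergent series with polynomial tails, they must be multiples of a single term.
The norm of $E$ is nevertheless not lost: for Gaussian measures, and for Besov priors in an unconditional basis, caps of equal small mass centred in $E$ have radii asymptotically proportional to the $E$-norms of their centres.
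When the small-ball exponent is a power, this gives a renormalised Onsager--Machlup functional and restores Tikhonov regularisation.

\smallskip\noindent\textbf{Keywords.}
Besov priors $\bullet$ maximum a posteriori estimation $\bullet$ Onsager--Machlup functional $\bullet$ radial projection $\bullet$ small-ball probabilities

\smallskip\noindent\textbf{2020 Mathematics Subject Classification.}
28C20 $\bullet$ 60B11 $\bullet$ 60F10 $\bullet$ 62F15
\end{abstract}

\section{Introduction}

Bayesian inference for a normalised function, such as the square root of a probability density, calls for a prior on an infinite-dimensional sphere \citep{Lie2023}.
The obvious candidate is the law $\nu$ of $X/\norm{X}$, with $X$ drawn from one of the usual priors on the ambient space.
Before normalisation, Gaussian priors and a range of Besov priors have an Onsager--Machlup (OM) functional proportional to a power of a norm $\norm{\cdot}_{E}$, so that maximum a posteriori (MAP) estimation is Tikhonov regularisation \citep{Dashti2013,Agapiou2018,Ayanbayev2022b,Lambley2023}.
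\citet{LST2026} discovered that normalisation can destroy this correspondence.
If $X$ is a centred Gaussian vector in a Hilbert space, then every MAP estimator under the prior $\nu$ is a leading eigenvector of the covariance, whatever the data.
They asked whether the projections of other measures are also degenerate.
Their proof relies on Gaussian conditioning and the interlacing of eigenvalues, and so is tied to both the measure and the norm.

This article answers the question for series $X = \sum_{n} \xi_{n} x_{n}$ with i.i.d.\ symmetric unimodal coefficients in a separable Banach space (Assumption~\ref{ass:standing}), with distances on the sphere measured in the analogue of the angle (Definition~\ref{def:angular}).
The main result, Theorem~\ref{thm:main}, covers all centred Gaussian measures of full support, and all unconditionally convergent series whose coefficients are bounded or have a regularly varying log-density of positive index $p$.
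It identifies the quantity that governs small caps as
\[
	\norm{v}_{E} = \min \Bigl\{ \norm{h}_{\ell^{p}} \Bigm| v = \textstyle\sum_{n} h_{n} x_{n} \Bigr\} .
\]
This quantity acts on the \emph{radius} of a cap, whereas an OM functional records factors in its \emph{mass}.
In infinite dimensions a constant factor in the radius outweighs every constant factor in the mass.
Modes must therefore minimise $\norm{\cdot}_{E}$ on the sphere; that is, they must be extremals of the embedding of $E$ into the ambient space.
Leading eigenvectors are the simplest instance.
Normalised Brownian motion in the supremum norm has exactly two weak modes, $s \mapsto \pm s$, and the weak modes of a normalised Besov prior with $p > 2$ on a Hilbert space form a Cantor set.

Two further theorems treat other tails.
For unconditionally convergent series with polynomial tails, such as Cauchy priors, we compute the OM functional exactly; it is finite only in the directions $\pm x_{n}$ (Theorem~\ref{thm:heavy}).
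If $(x_{n})$ is a basis, then degeneracy occurs with no assumption on the tails at all (Theorem~\ref{thm:universal}).
There is also a positive consequence.
Under power-law asymptotics for the log-density and the small-ball exponent, the centres of the most probable posterior caps approach the minimisers of a Tikhonov functional with penalty $\norm{\cdot}_{E}^{q}$, provided that the radius and the noise level are suitably coupled (Corollary~\ref{cor:renormalised}).

From \citet{LST2026} we take the idea of integrating along the axis of a cone and exploiting the rapid variation of small-ball probabilities.
The sensitivity of OM functionals to a rescaling of radii was also noted by \citet{Selk2025}, for conformal changes of metric.
Small Gaussian balls with distant centres have been studied in depth \citep{deAcosta1983,Kuelbs1994}.
For $p$-exponential measures with $1 \leq p \leq 2$, \citet[Proposition~2.11 and Remark~2.14]{Agapiou2021} bound the masses of shifted balls from below and point out the difficulty of an upper bound.
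Our main technical step is such a bound for distant centres, uniform in the radius (Lemma~\ref{lem:upper}).

Section~\ref{sec:notation} fixes the setting.
The theorems are stated and proved in Section~\ref{sec:main}, where a finite-dimensional calculation also explains the form of the main result.
Section~\ref{sec:discussion} draws the consequences for MAP estimation, and Section~\ref{sec:future} lists what is left open.

\section{Notation and background}
\label{sec:notation}

\subsection{General notation}

Let $\cX$ be an infinite-dimensional separable real Banach space, with unit sphere $\cS$ and open balls $B(x, r)$.
We write $\norm{\cdot}_{p}$ for the (quasi-)norm of $\ell^{p}$, $0 < p \leq \infty$.
The positive constants $c$ and $C$ may change from line to line.
For $v \in \cS$ and $0 < \theta < 1$, define the cone
\[
	\cC(v, \theta) \defeq \bigcup_{t > 0} B(t v, t \theta) ,
\]
which consists of the vectors having a positive multiple within distance $\theta$ of $v$.
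For $u, v \in \cS$, the triangle inequality gives
\begin{equation}
	\label{eq:chordal}
	\norm{u - v} < \theta \implies u \in \cC(v, \theta) \implies \norm{u - v} < 2 \theta .
\end{equation}

\begin{definition}
	\label{def:angular}
	A metric $d_{\cS}$ on $\cS$, with open balls (\emph{caps}) $\BS(v, \theta)$, is \emph{angular} if for each $\kappa > 1$ there is $\theta_{0} > 0$ such that
	\[
		\cC(v, \theta / \kappa) \cap \cS \subseteq \BS(v, \theta) \subseteq \cC(v, \kappa \theta)
		\quad \text{for all $v \in \cS$ and $0 < \theta < \theta_{0}$.}
	\]
\end{definition}

We fix any such metric; by \eqref{eq:chordal}, it induces the norm topology.
On a Hilbert sphere the geodesic metric is angular, since $\BS(v, \theta) = \cC(v, \sin \theta) \cap \cS$ for $\theta < \pi/2$.
On an arbitrary Banach sphere one may take
\begin{equation}
	\label{eq:metric}
	d_{\cS}(u, v) \defeq \inf_{t > 0} j(u, t v),
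	\qquad
	j(x, y) \defeq \log \left( 1 + \frac{\norm{x - y}}{\min \{ \norm{x}, \norm{y} \}} \right) .
\end{equation}
Here $j$ is the distance-ratio metric on $\cX \setminus \{ 0 \}$ \citep[cf.][]{Vuorinen1988}; its triangle inequality follows from
$1 + \frac{\norm{x - z}}{\norm{x}} \leq \bigl( 1 + \frac{\norm{x - y}}{\norm{x}} \bigr) \bigl( 1 + \frac{\norm{y - z}}{\norm{y}} \bigr)$.
As $j$ is invariant under dilations, $d_{\cS}$ is symmetric and satisfies the triangle inequality.
Moreover, $u \in \cC(v, \theta)$ implies $d_{\cS}(u, v) < \theta / (1 - \theta)$, and for small $\theta$, $d_{\cS}(u, v) < \theta$ implies $u \in \cC(v, e^{\theta} - 1)$.
Thus \eqref{eq:metric} is an angular metric, and it is invariant under linear isometries.

\subsection{Random series}

The following assumption is in force throughout.

\begin{assumption}
	\label{ass:standing}
	The vectors $x_{n} \in \cX \setminus \{ 0 \}$, $n \in \bN$, have dense span.
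	The random variables $\xi_{n}$ are i.i.d., with an even density $f$ that is non-increasing on $[0, \infty)$.
	Either $f$ is positive and continuous on $\bR$, or it is positive and continuous on $(-1, 1)$ and zero elsewhere.
	The series $X \defeq \sum_{n} \xi_{n} x_{n}$ converges almost surely.
\end{assumption}

The law $\mu$ of $X$ has no atoms, and $\norm{x_{n}} \to 0$.
We write
\[
	F(r) \defeq \mu(B(0, r)), \qquad
	V(t) \defeq - \log \frac{f(t)}{f(0)}, \qquad
	e_{n} \defeq \frac{x_{n}}{\norm{x_{n}}}, \qquad
	T h \defeq \sum_{n} h_{n} x_{n} .
\]
The series is called \emph{unconditional} if it almost surely converges unconditionally.
For a nonnegative sequence $y$ and $N \geq 0$, let
\[
	\zeta_{N}(y) \defeq \sup_{\ell \in \cX^{\ast},\, \norm{\ell} \leq 1} \; \sum_{n > N} y_{n} \abs{\ell(x_{n})} .
\]
This functional is monotone, subadditive, and positively homogeneous.
By a standard criterion, $\sum_{n} h_{n} x_{n}$ converges unconditionally if and only if $\zeta_{N}(\abs{h}) \to 0$, and then $\norm{\sum_{n > N} h_{n} x_{n}} \leq \zeta_{N}(\abs{h})$.

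\begin{lemma}
	\label{lem:compact}
	If the series is unconditional, then $\zeta_{N}(\one) \to 0$, where $\one \defeq (1, 1, \dots)$.
	Hence $T$ is continuous on $[-1, 1]^{\bN}$ with the product topology.
\end{lemma}

\begin{proof}
	Let $m \defeq \bE [ \min \{ \abs{\xi_{1}}, 1 \} ]$ and $\varepsilon > 0$.
	If $\zeta_{N}(\one) > \varepsilon$, then $s \defeq \sum_{n = N + 1}^{N'} \abs{\ell(x_{n})} > \varepsilon$ for some $N'$ and some $\norm{\ell} \leq 1$.
	The variable $\sum_{n = N + 1}^{N'} \min \{ \abs{\xi_{n}}, 1 \} \abs{\ell(x_{n})}$ lies in $[0, s]$ and has mean $m s$, so it exceeds $m s / 2$ with probability at least $m / 2$.
	Thus $\bP[\zeta_{N}(\abs{\xi}) > m \varepsilon / 2] \geq m / 2$, which is false for large $N$.
	It follows that $T$ is the uniform limit of its partial sums on $[-1, 1]^{\bN}$.
\end{proof}

\begin{definition}
	\label{def:types}
	The series is of \emph{Weibull type}, with exponent $p \in (0, \infty]$, in each of the following cases:
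	\begin{enumerate}[label=(\roman*)]
		\item $f$ is the standard Gaussian density, and $p = 2$;
		\item the series is unconditional, $f > 0$ on $\bR$, $p < \infty$, and $V(s t) / V(t) \to s^{p}$ as $t \to \infty$ for every $s > 0$;
		\item the series is unconditional, $f$ vanishes outside $(-1, 1)$, and $p = \infty$.
	\end{enumerate}
	It is of \emph{Besov type} if, in addition, $V(t) = b \abs{t}^{p}$ with $b > 0$ and $p < \infty$, and, in case $p > 2$, the sequence $(x_{n})$ is an unconditional basis.
\end{definition}

Every centred Gaussian measure with full support arises from case (i) \citep[Theorem~3.5.1]{Bogachev1998}, and so is of Besov type.
So are the Besov priors of \citet{Lassas2009}, in any space in which the series converges and the wavelets form an unconditional basis.
Case (iii) includes uniform priors.
In cases (i) and (ii), monotonicity of $V$ implies that
\begin{equation}
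	\label{eq:uniform_RV}
	V(s t) / V(t) \to s^{p} \quad \text{uniformly for $s$ in bounded subsets of $[0, \infty)$,}
\end{equation}
and $V(t) \geq t^{p/2}$ for large $t$ \citep[Section~1.5]{Bingham1987}.

For a series of Weibull type, let $E \defeq T(\ell^{p})$ and
\[
	K \defeq \{ T h \mid \norm{h}_{p} \leq 1 \}, \qquad
	\norm{x}_{E} \defeq \inf \{ \norm{h}_{p} \mid T h = x \}, \qquad
	\sigma \defeq \max_{x \in K} \norm{x} ,
\]
with $\norm{x}_{E} = \infty$ for $x \notin E$.
The set $K$ is compact.
In case (i) it is the unit ball of the Cameron--Martin space \citep[Corollary~3.2.4]{Bogachev1998}; otherwise it is, by Lemma~\ref{lem:compact}, the continuous image of a closed subset of $[-1, 1]^{\bN}$.
Hence $\{ \norm{\cdot}_{E} \leq t \} = t K$ for $t > 0$, and $\sigma$ is the best constant in the embedding inequality $\norm{x} \leq \sigma \norm{x}_{E}$.

\subsection{Onsager--Machlup functionals}

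We follow the terminology of \citet{LST2026}.

\begin{definition}
	Let $\nu$ be a Borel probability measure on $\cS$.
	A function $I \colon \cS \to \bR \cup \{ + \infty \}$, not identically infinite, is an \emph{exhaustive OM functional} for $\nu$ if every $u$ with $I(u) < \infty$ belongs to $\supp(\nu)$ and satisfies
	\[
		\lim_{\theta \to 0} \frac{\nu(\BS(v, \theta))}{\nu(\BS(u, \theta))} = \exp \bigl( I(u) - I(v) \bigr) \quad \text{for all $v \in \cS$.}
	\]
	We call $v \in \cS$ \emph{dominated} if the ratio on the left tends to zero for some $u \in \supp(\nu)$.
\end{definition}

An exhaustive OM functional is infinite exactly at the dominated points.
Domination has the advantage of making sense whether or not such a functional exists.

\subsection{Normalised random series}

From now on, $\nu$ is the law of $X / \norm{X}$, and
\[
	M(\theta) \defeq \sup_{v \in \cS} \nu(\BS(v, \theta)) .
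\]
When $\cX$ is a Hilbert space and $f$ is Gaussian, $\nu$ is an angular central Gaussian measure.
For a series of Weibull type, define the \emph{gauge} $g \colon \cS \to [1, \infty]$ and the set $\cE$ of \emph{extremals} by
\[
	g(v) \defeq \sigma \norm{v}_{E}, \qquad \cE \defeq \{ v \in \cS \mid g(v) = 1 \} .
\]
The sublevel sets of $g$ are compact.
In particular, $\cE$ is the non-empty compact set of unit vectors that give equality in the embedding inequality.

\section{Main results}
\label{sec:main}

\begin{theorem}
	\label{thm:main}
	Let the series be of Weibull type.
	\begin{enumerate}
		\item If $A \subseteq \cS$ is closed and non-empty, and $0 < \lambda < \inf_{A} g$, then
		\[
			\lim_{\theta \to 0} \, \sup_{v \in A} \frac{\nu(\BS(v, \lambda \theta))}{M(\theta)} = 0 .
		\]
		\item If $U \subseteq \cS$ is open and $\lambda > \inf_{U} g$, then there is $v \in U$ such that
		\begin{equation}
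			\label{eq:main_lower}
			\lim_{\theta \to 0} \frac{\nu(\BS(v, \lambda \theta))}{M(\theta)} = \infty .
		\end{equation}
		\item If the series is of Besov type, then \eqref{eq:main_lower} holds for every $v \in \cS$ and every $\lambda > g(v)$.
	\end{enumerate}
\end{theorem}

\begin{remark}
	\label{rem:radii}
	No assumption is made on the rate of decay of $F$.
	For a series of Besov type, the theorem says that a cap at $v$ must be $g(v)$ times as wide as the best cap in order to hold the same mass.
	Indeed, let $\varrho_{m}(v) \defeq \inf \{ \theta \mid \nu(\BS(v, \theta)) \geq m \}$ and $u, v \in \cS \cap E$.
	If $\lambda > g(v)$ and $0 < \lambda' < g(u)$, then $\nu(\BS(v, \lambda \theta)) \geq \nu(\BS(u, \lambda' \theta))$ for small $\theta$.
	The same holds with $u$ and $v$ exchanged, so
	\begin{equation}
		\label{eq:radii}
		\lim_{m \to 0} \frac{\varrho_{m}(v)}{\varrho_{m}(u)} = \frac{\norm{v}_{E}}{\norm{u}_{E}} .
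	\end{equation}
\end{remark}

\begin{corollary}
	\label{cor:OM}
	\leavevmode
	\begin{enumerate}
		\item If the series is of Weibull type, then every $v \in \cS \setminus \cE$ is dominated.
		\item If it is of Besov type, and the $\nu$-preserving isometries of $(\cS, d_{\cS})$ can map any extremal to any other, then $\nu$ has the exhaustive OM functional
		\[
			I_{\nu}(v) = \begin{cases} 0, & \text{if $v \in \cE$,} \\ + \infty, & \text{if $v \in \cS \setminus \cE$.} \end{cases}
		\]
		\item Let $\cX$ be a Hilbert space, with the geodesic metric on $\cS$.
		Let $V(t) = b \abs{t}^{p}$ and $x_{n} = a_{n} \psi_{n}$, where $(\psi_{n})$ is an orthonormal basis and $a_{1} \geq a_{2} \geq \dots > 0$ is square-summable.
		Then (b) applies, with
		\[
			\cE = \begin{cases}
				\{ \pm \psi_{n} \mid a_{n} = a_{1} \}, & \text{if $0 < p < 2$,} \\
				\cS \cap \Span \{ \psi_{n} \mid a_{n} = a_{1} \}, & \text{if $p = 2$,} \\
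				\cS \cap \bigl\{ t \sum_{n} \epsilon_{n} a_{n}^{p / (p - 2)} \psi_{n} \bigm| t > 0, \ \epsilon \in \{ \pm 1 \}^{\bN} \bigr\}, & \text{if $2 < p < \infty$.}
			\end{cases}
		\]
	\end{enumerate}
\end{corollary}

\begin{proof}
	Let $1 < \lambda < g(v)$.
	Theorem~\ref{thm:main}(a) gives $\nu(\BS(v, \lambda \theta)) = o(M(\theta))$, and Theorem~\ref{thm:main}(b) gives a point $u$ with $M(\theta) = o(\nu(\BS(u, \lambda \theta)))$.
	This proves (a).
	In (b), $u$ may be any extremal, by Theorem~\ref{thm:main}(c), and caps of equal radius centred in $\cE$ have equal mass.

	For (c), we maximise $\sum_{n} a_{n}^{2} h_{n}^{2}$ subject to $\norm{h}_{p} = 1$.
	If $p \leq 2$, use the equality cases in $\sum_{n} a_{n}^{2} h_{n}^{2} \leq a_{1}^{2} \norm{h}_{2}^{2} \leq a_{1}^{2} \norm{h}_{p}^{2}$.
	If $p > 2$, the equality case of H\"older's inequality gives $\abs{h_{n}} \propto a_{n}^{2 / (p - 2)}$.
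	The required isometries are changes of sign, permutations of the leading coordinates, and, for $p = 2$, rotations of their span.
\end{proof}

The case $p = 2$ of (c) is the theorem of \citet{LST2026}.

\begin{example}
	\label{ex:Gaussian}
	Use the supremum norm and the metric \eqref{eq:metric}.
	For Brownian motion, in the space of continuous functions on $[0, 1]$ vanishing at $0$, the embedding inequality is $\norm{v}_{\infty} \leq \norm{\dot{v}}_{L^{2}}$, and the extremals are $s \mapsto \pm s$.
	Next, consider a continuous, centred, stationary Gaussian field on a torus, with full support, covariance function $k$, and $k(0) = 1$.
	The reproducing property shows that the extremals are the translates of $\pm k$.
	Corollary~\ref{cor:OM}(b) applies in both cases.
\end{example}

The next result includes Cauchy, Student, and non-Gaussian symmetric stable coefficients \citep[cf.][]{Sullivan2017}.

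\begin{theorem}
	\label{thm:heavy}
	Let the series be unconditional, and let $f(t) \sim \alpha c_{f} t^{- \alpha - 1}$ as $t \to \infty$, where $\alpha, c_{f} > 0$.
	Then, for every $v \in \cS$,
	\[
		\lim_{\theta \to 0} \frac{\nu(\BS(v, \theta))}{\theta^{\alpha}}
		= w(v) \defeq c_{f} \, \bE \bigl[ \dist(X, \bR v)^{- \alpha} \bigr] \sum_{n \colon x_{n} \in \bR v} \norm{x_{n}}^{\alpha} < \infty .
	\]
	Hence $- \log w$ is an exhaustive OM functional for $\nu$, and it is finite exactly on $\{ \pm e_{n} \mid n \in \bN \}$.
\end{theorem}

The last result needs neither a condition on the tails nor unconditional convergence.

\begin{theorem}
	\label{thm:universal}
	Suppose that there are $x_{n}^{\ast} \in \cX^{\ast}$ with $x_{n}^{\ast}(x_{k}) = \delta_{nk}$, as holds when $(x_{n})$ is a Schauder basis.
	Let $a \defeq \max_{n} \norm{x_{n}}$.
	Then
	\[
		\Sigma \defeq \bigl\{ v \in \cS \bigm| \abs{x_{n}^{\ast}(v)} > 1 / a \text{ for at most one } n \bigr\}
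	\]
	is closed and nowhere dense in $\cS$, and every $v \in \cS \setminus \Sigma$ is dominated.
\end{theorem}

\subsection{Finite-dimensional calculations}
\label{subsec:finite}

This subsection is for orientation only.
Let $x_{1}, \dots, x_{d}$ be a basis of Euclidean $\bR^{d}$, and let $V(t) = b \abs{t}^{p}$.
In polar coordinates, the density of $\nu$ at $v$ is proportional to
\[
	\int_{0}^{\infty} t^{d - 1} \exp \bigl( - b t^{p} \norm{v}_{E}^{p} \bigr) \, \rd t = C \norm{v}_{E}^{- d} .
\]
Small caps of equal radius at $v$ and $u$ therefore have masses in the ratio $(\norm{u}_{E} / \norm{v}_{E})^{d}$, which degenerates as $d \to \infty$.
Small caps of equal mass have radii in the ratio $(\norm{v}_{E} / \norm{u}_{E})^{d / (d - 1)}$, which tends to the right-hand side of \eqref{eq:radii}.

The factor $t^{d - 1}$ also shows why, for general $f$, only the tails should matter: it drives the mass of a thin cone far from the origin.
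The preferred directions are then those in which $X$ is most easily large.
This agrees with the appearance of sets such as $K$ in extreme value theory, as the limiting shapes of large samples \citep{Davis1988,Goodman1988}.
In the proof, the small-ball function $F$ takes the place of the power of $t$.

\subsection{Proof of Theorem~\ref{thm:main}}

For a series of Weibull type, let $\omega \defeq e^{- V}$ if $p < \infty$, and let $\omega$ be the indicator function of $[0, 1)$ if $p = \infty$.
All cap masses will be compared with
\[
	G(\theta) \defeq \frac{1}{\theta} \int_{0}^{\infty} F(t \theta) \, \omega(t) \, \frac{\rd t}{t} .
\]
The proof uses upper and lower bounds for shifted balls (Lemmas~\ref{lem:upper} and~\ref{lem:lower}) and the rapid variation of $G$ (Lemma~\ref{lem:rapid}).
These are proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	\textbf{Step 1: Replace the cap by an average of balls along its axis.}
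	This step uses nothing about the tails.
	For $v \in \cS$, set
	\[
		J(v, \theta) \defeq \frac{1}{\theta} \int_{0}^{\infty} \mu(B(t v, t \theta)) \, \frac{\rd t}{t} = \frac{\bE [ m_{\theta}(X) ]}{\theta} ,
		\qquad
		m_{\theta}(x) \defeq \int_{\{ t > 0 \, \mid \, \norm{x - t v} < t \theta \}} \frac{\rd t}{t} .
	\]
	The function $m_{\theta}$ vanishes outside $\cC(v, \theta)$.
	The condition $\norm{x - t v} < t \theta$ forces $\norm{x} / (1 + \theta) < t < \norm{x} / (1 - \theta)$, so $m_{\theta} \leq 3 \theta$ for $\theta \leq 1/2$.
	Conversely, if $\norm{x - t_{0} v} < t_{0} \theta$ and $\varepsilon > 0$, then $\norm{x - t v} < (1 + \varepsilon) t \theta$ for $t_{0} \leq t \leq (1 + \varepsilon \theta) t_{0}$.
	Hence $m_{(1 + \varepsilon) \theta} \geq \log(1 + \varepsilon \theta)$ on $\cC(v, \theta)$.
	By Definition~\ref{def:angular}, it follows that for each $\kappa > 1$ there is $C$ such that, for all small $\theta$,
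	\begin{equation}
		\label{eq:cap_J}
		\tfrac{1}{3} J(v, \theta / \kappa) \leq \nu(\BS(v, \theta)) \leq C J(v, \kappa \theta) \quad \text{for all $v \in \cS$.}
	\end{equation}

	\medskip\noindent\textbf{Step 2: Bound cap masses from above, uniformly on closed sets.}
	Let $A \subseteq \cS$ be closed and non-empty, and let $0 < \tau < \tau' < \inf_{A} \norm{\cdot}_{E}$.
	The compact set $\tau' K$ is disjoint from $A$, and so lies at some distance $3 \delta > 0$ from it.
	For $v \in A$, $\theta < \delta$, and $t > 0$, we have $\dist(t v, \tau' t K) > t \theta + \delta t$.
	Lemma~\ref{lem:upper}, with $\varepsilon = \delta / \tau'$, gives
	\[
		\mu(B(t v, t \theta)) \leq C F(t \theta) \, \omega(\tau' t) .
	\]
	Integration yields $J(v, \theta) \leq C G(\theta / \tau')$.
	By \eqref{eq:cap_J}, $\nu(\BS(v, \tau \theta)) \leq C G(\kappa \tau \theta / \tau')$ for small $\theta$, uniformly in $v \in A$.
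	Taking $\kappa < \tau' / \tau$ and using Lemma~\ref{lem:rapid}, we obtain
	\begin{equation}
		\label{eq:upper_G}
		\sup_{v \in A} \nu(\BS(v, \tau \theta)) = o(G(\theta)) \quad \text{whenever } 0 < \tau < \inf_{A} \norm{\cdot}_{E} .
	\end{equation}

	\medskip\noindent\textbf{Step 3: Bound cap masses from below.}
	Let $v = T h \in \cS$, where either $h$ is finitely supported, or $h \in \ell^{p}$ and the series is of Besov type.
	Let $\norm{h}_{p} < \tau' < \tau$.
	Lemma~\ref{lem:lower}, applied to $h / \tau'$, gives
	\[
		\mu(B(t v, t \theta)) \geq c F(t \theta / \kappa) \, \omega(\tau' t) .
	\]
	Thus $J(v, \theta) \geq c G(\theta / (\kappa \tau'))$, and by \eqref{eq:cap_J}, $\nu(\BS(v, \tau \theta)) \geq c G(\tau \theta / (\kappa^{2} \tau'))$ for small $\theta$.
	Taking $\kappa^{2} < \tau / \tau'$ and using Lemma~\ref{lem:rapid} again, we obtain
	\begin{equation}
		\label{eq:lower_G}
		G(\theta) = o \bigl( \nu(\BS(T h, \tau \theta)) \bigr) \quad \text{whenever } \tau > \norm{h}_{p} .
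	\end{equation}

	\medskip\noindent\textbf{Step 4: Eliminate $G$.}
	Truncating a sequence $h \in \ell^{p}$ and rescaling shows that, for open $U \subseteq \cS$,
	\begin{equation}
		\label{eq:truncation}
		\inf \{ \norm{h}_{p} \mid h \text{ finitely supported}, \ T h \in U \} = \inf_{U} \norm{\cdot}_{E} .
	\end{equation}
	Since $\inf_{\cS} \norm{\cdot}_{E} = 1 / \sigma$, taking $A = U = \cS$ in \eqref{eq:upper_G}--\eqref{eq:truncation} shows that, for every $\kappa > 1$ and all small $\theta$,
	\[
		G(\sigma \theta / \kappa) \leq M(\theta) \leq G(\kappa \sigma \theta) .
	\]
	Now choose $\kappa$ close to $1$.
	Part (a) follows from \eqref{eq:upper_G} with $\tau = \kappa \lambda / \sigma$ and with $\sigma \theta / \kappa$ in place of $\theta$.
	Parts (b) and (c) follow from \eqref{eq:lower_G} with $\tau = \lambda / (\kappa \sigma)$ and with $\kappa \sigma \theta$ in place of $\theta$; for (b), the sequence $h$ is supplied by \eqref{eq:truncation}.
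\end{proof}

We turn to the estimates used above.
By Khinchin's theorem on unimodal laws \citep[Chapter~1]{Dharmadhikari1988}, we may write $\xi_{n} = R_{n} U_{n}$, where the $R_{n} > 0$ are identically distributed, the $U_{n}$ are uniform on $[-1, 1]$, and all these variables are independent.
Since $2 f(s) = \bE [ R_{1}^{-1} ; R_{1} > s ]$ and $\bP[\abs{\xi_{1}} > s] = \bE [ (1 - s / R_{1})_{+} ]$,
\begin{equation}
	\label{eq:R_tail}
	\bP[R_{1} > s] = 2 s f(s) + \bP[\abs{\xi_{1}} > s] \quad \text{for $s > 0$.}
\end{equation}
We use two classical results.
First, an almost surely convergent series with independent log-concave coefficients has a log-concave law: the measure of $(1 - \eta) A + \eta A'$ is at least the corresponding weighted geometric mean of the measures of the open sets $A$ and $A'$ \citep{Borell1974}.
Second, a bounded non-increasing function and a bounded non-decreasing function of independent random variables have non-positive covariance \citep{Harris1960}.
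This extends from finitely many to countably many variables by martingale convergence.

The next lemma replaces Gaussian conditioning.
Part (b) and the Anderson inequality in part (a) are classical \citep[cf.][]{Kanter1977}.
Applying Harris's inequality to mixing variables follows an argument of \citet{Eskenazis2018} for Gaussian mixtures.

\begin{lemma}
	\label{lem:Harris}
	Let $A \subseteq \cX$ be open, convex, and symmetric.
	\begin{enumerate}
		\item For $x \in \cX$ and every coordinatewise increasing Borel set $W \subseteq [0, \infty)^{\bN}$,
		\[
			\bP[X \in x + A, \ R \in W] \leq \mu(A) \, \bP[R \in W] .
		\]
		In particular, $\mu(x + A) \leq \mu(A)$, and so $F(r) > 0$ for all $r > 0$.
		\item If $N \in \bN$, $s > 0$, and $\Omega \defeq \{ \max_{n \leq N} \abs{\xi_{n}} \leq s \}$, then $\bP[\{ X \in A \} \cap \Omega] \geq \mu(A) \, \bP[\Omega]$.
	\end{enumerate}
	Both statements hold for every almost surely convergent series with independent, symmetric, unimodal coefficients.
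\end{lemma}

\begin{proof}
	Given $R$, the law $\mu_{R}$ of $X$ is symmetric and log-concave.
	The function $x \mapsto \mu_{R}(x + A)$ is therefore even and log-concave, so $\mu_{R}(x + A) \leq \mu_{R}(A)$.
	The same reasoning, applied to $X - \xi_{n} x_{n}$, shows that
	\begin{equation}
		\label{eq:monotone}
		y \mapsto \bP[X - \xi_{n} x_{n} + y x_{n} \in A \mid R] \quad \text{is a non-increasing function of $\abs{y}$.}
	\end{equation}
	Substituting $y = R_{n} U_{n}$ and averaging over $U_{n}$, we see that $\mu_{R}(A)$ is non-increasing in each $R_{n}$.
	(The sequences $R$ for which the series diverges form a null tail event, on which we set $\mu_{R}(A) \defeq 0$.)
	Harris's inequality now gives
	\[
		\bE [ \mu_{R}(x + A) ; R \in W ] \leq \bE [ \mu_{R}(A) ; R \in W ] \leq \mu(A) \, \bP[R \in W] .
	\]
	By separability, some ball of radius $r$ has positive mass, whence $F(r) > 0$.

	For (b), average \eqref{eq:monotone} over $R$.
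	It follows that conditioning on $\abs{\xi_{n}} \leq s$ does not decrease the probability of $\{ X \in A \}$.
	The conditioned coefficients are still independent, symmetric, and unimodal, so this may be done for $n = 1, \dots, N$ in turn.
\end{proof}

We control the remainder of the series by comparing $R$ with the maximum of independent copies.

\begin{lemma}
	\label{lem:max}
	Let the series be unconditional, and let $z_{N}$ be a median of $\zeta_{N}(\abs{\xi})$, so that $z_{N} \to 0$.
	Suppose that $m \in \bN$ and $s_{0}, \Lambda > 0$ satisfy $m \, \bP[R_{1} > \Lambda s] \leq \bP[\abs{\xi_{1}} > s]$ for all $s \geq s_{0}$.
	Then, for all $N \geq 0$,
	\[
		\bP \bigl[ \zeta_{N}(R) > \Lambda (s_{0} \zeta_{N}(\one) + z_{N}) \bigr] \leq 1 / m .
	\]
\end{lemma}

\begin{proof}
	Let $R^{\ast}$ be the coordinatewise maximum of $m$ independent copies of $R$.
	Its coordinates are independent, and $R_{n}^{\ast}$ is stochastically dominated by $\Lambda \max \{ s_{0}, \abs{\xi_{n}} \}$.
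	With $u \defeq \Lambda (s_{0} \zeta_{N}(\one) + z_{N})$, monotonicity and subadditivity of $\zeta_{N}$ give
	\[
		\tfrac{1}{2} \leq \bP[\zeta_{N}(R^{\ast}) \leq u] \leq \bP[\zeta_{N}(R) \leq u]^{m} \leq \exp \bigl( - m \, \bP[\zeta_{N}(R) > u] \bigr) . \qedhere
	\]
\end{proof}

\begin{lemma}[Upper bound for shifted balls]
	\label{lem:upper}
	Let the series be of Weibull type.
	For every $\varepsilon > 0$ there is $C$ such that, for all $x \in \cX$ and $r, t > 0$,
	\[
		\dist(x, t K) > r + \varepsilon t \implies \mu(B(x, r)) \leq C F(r) \, \omega(t) .
	\]
\end{lemma}

\begin{proof}
	In case (i) of Definition~\ref{def:types}, this follows from the inequality
	\[
		\mu(B(x, r)) \leq F(r) \exp \Bigl( - \tfrac{1}{2} \inf_{\norm{y - x} \leq r} \norm{y}_{E}^{2} \Bigr) ,
	\]
	valid for centred Gaussian measures of full support (\citealp{Kuelbs1994}; see \citealp[Proposition~3.1]{Lambley2023}).
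	In case (iii), $X \in K$ almost surely, so the ball is null for $t \geq 1$; for $t < 1$, use Lemma~\ref{lem:Harris}(a).

	Consider case (ii).
	By Lemma~\ref{lem:Harris}(a), it suffices to treat large $t$.
	Let $\lambda \defeq 1 + \varepsilon / (2 \sigma)$ and, with $N$ to be chosen, define the increasing sets
	\[
		W_{1} \defeq \{ y \mid \norm{(y_{1}, \dots, y_{N})}_{p} > \lambda t \}, \qquad
		W_{2} \defeq \{ y \mid \zeta_{N}(y) > \varepsilon t / 2 \} .
	\]
	If $R \notin W_{1} \cup W_{2}$, then, as $\abs{\xi_{n}} \leq R_{n}$, we have $\dist(X, \lambda t K) \leq \varepsilon t / 2$.
	Hence $\dist(X, t K) \leq \varepsilon t$, and so $X \notin B(x, r)$.
	By Lemma~\ref{lem:Harris}(a),
	\[
		\mu(B(x, r)) \leq F(r) \bigl( \bP[R \in W_{1}] + \bP[R \in W_{2}] \bigr) .
	\]
	We show that both probabilities are at most $e^{- V(t)}$ for large $t$.
	Since $V$ eventually exceeds a positive power, \eqref{eq:R_tail} gives
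	\begin{equation}
		\label{eq:R_Weibull}
		\bP[R_{1} > s] \leq C_{\eta} e^{- (1 - \eta) V(s)} \quad \text{for all $s > 0$ and $0 < \eta < 1$.}
	\end{equation}

	Fix $\Lambda$ with $\Lambda^{p} > 2 (1 + 2^{p})$, so that $V(\Lambda s) / 2 - V(s) - V(2 s) \to \infty$.
	Let $m \defeq \lceil e^{V(t)} \rceil$.
	For large $t$ and all $s \geq t$,
	\[
		m \, \bP[R_{1} > \Lambda s] \leq 2 C_{1/2} \, e^{V(s) - V(\Lambda s) / 2} \leq 2 s f(2 s) \leq \bP[\abs{\xi_{1}} > s] .
	\]
	By Lemma~\ref{lem:compact}, we can fix $N$ with $\Lambda \zeta_{N}(\one) < \varepsilon / 4$.
	Lemma~\ref{lem:max}, with $s_{0} = t$, then gives $\bP[R \in W_{2}] \leq e^{- V(t)}$ for large $t$.

	If $R \in W_{1}$, there are $0 \leq y_{n} \leq R_{n}$ with $\sum_{n \leq N} y_{n}^{p} = (\lambda t)^{p}$.
	By \eqref{eq:uniform_RV},
	\[
		\sum_{n \leq N} V(R_{n}) \geq \sum_{n \leq N} V(y_{n}) = (\lambda^{p} + o(1)) V(t) ,
	\]
	uniformly in $y$.
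	By \eqref{eq:R_Weibull} and the continuity of $V$, $\bE [ e^{(1 - \eta) V(R_{1})} ] < \infty$ for all $\eta \in (0, 1)$.
	Choose $\eta$ with $(1 - \eta) \lambda^{p} > 1$.
	Markov's inequality then gives $\bP[R \in W_{1}] = o(e^{- V(t)})$.
\end{proof}

\begin{lemma}[Lower bound for shifted balls]
	\label{lem:lower}
	Let the series be of Weibull type, let $\norm{h}_{p} < 1$, and let $\kappa > 1$.
	Suppose that $h$ is finitely supported or that the series is of Besov type.
	Then there is $c > 0$ such that
	\[
		\mu(B(t T h, \kappa r)) \geq c F(r) \, \omega(t) \quad \text{for all $r, t > 0$.}
	\]
	For finitely supported $h$, this also holds with $\kappa = 1$.
\end{lemma}

\begin{proof}
	Let $h$ be supported in $\{ 1, \dots, N \}$.
	Translate the first $N$ coefficients by $t h$, restrict the resulting integral to $[-s, s]^{N}$, and apply Lemma~\ref{lem:Harris}(b).
	This gives
	\[
		\mu(B(t T h, r)) \geq F(r) \, \bP[\abs{\xi_{1}} \leq s]^{N} \prod_{n \leq N} \frac{f(s + t \abs{h_{n}})}{f(0)} .
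	\]
	If $p = \infty$, take $0 < s < 1 - \norm{h}_{\infty}$; the product is then bounded away from zero for $t < 1$.
	If $p < \infty$, take $s = 1$.
	By \eqref{eq:uniform_RV}, $\sum_{n \leq N} V(1 + t \abs{h_{n}}) / V(t) \to \norm{h}_{p}^{p} < 1$, so the product is at least $c e^{- V(t)}$ for all $t$.

	Now let the series be of Besov type with $p \leq 2$.
	We argue as \citet[Proposition~2.11]{Agapiou2021} do for $p \geq 1$.
	For finitely supported $k$, the symmetry of $\mu$ gives
	\[
		\mu(B(T k, r)) = \frac{1}{2} \sum_{\pm} \bE \Bigl[ \exp \Bigl( - b \sum_{n} \bigl( \abs{\xi_{n} \pm k_{n}}^{p} - \abs{\xi_{n}}^{p} \bigr) \Bigr) ; \norm{X} < r \Bigr] \geq e^{- b \norm{k}_{p}^{p}} F(r) .
	\]
	Here we used convexity of the exponential and $\abs{y + z}^{p} + \abs{y - z}^{p} \leq 2 (y^{2} + z^{2})^{p/2} \leq 2 \abs{y}^{p} + 2 \abs{z}^{p}$.
	The claim follows on taking for $k$ a truncation of $t h$ with $\norm{T k - t T h} < (\kappa - 1) r$.

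	Finally, let the series be of Besov type with $p > 2$.
	We first show that
	\begin{equation}
		\label{eq:one_dim}
		\bP[\abs{\xi_{1} - z} \leq 2 s] \geq e^{- C_{0} \abs{z}^{p}} \, \bP[\abs{\xi_{1}} \leq s] \quad \text{for all $z \in \bR$ and $s > 0$,}
	\end{equation}
	for some $C_{0}$.
	Fix $\delta > 0$ with $f(3 \delta) \geq f(0) / 2$.
	If $\abs{z} \leq \delta \leq s$, the event on the left contains the event on the right.
	If $\abs{z} \leq \delta$ and $s < \delta$, the left-hand side is at least $4 s f(3 \delta) \geq 2 s f(0) \geq \bP[\abs{\xi_{1}} \leq s]$.
	If $\abs{z} > \delta$, the inequality $f(y + z) \geq e^{- b \abs{2 z}^{p}} f(2 y)$ bounds the left-hand side below by $\frac{1}{2} e^{- b \abs{2 z}^{p}} \bP[\abs{\xi_{1}} \leq 4 s]$, and the factor $\frac{1}{2}$ can be absorbed into $C_{0}$.

	By \eqref{eq:one_dim}, $\bE [ \varphi(\abs{\xi_{1} - z} / 2) ] \geq e^{- C_{0} \abs{z}^{p}} \bE [ \varphi(\abs{\xi_{1}}) ]$ for every non-increasing $\varphi \geq 0$.
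	As the basis is unconditional, there is $\Lambda$ such that $\norm{T y} \leq \zeta_{0}(\abs{y}) \leq \Lambda \norm{T y}$ whenever $T y$ converges.
	For finitely supported $k$, replacing one coordinate at a time gives
	\[
		\bP[\norm{X - T k} \leq 2 \Lambda r]
		\geq \bP[\zeta_{0}(\abs{\xi - k} / 2) \leq \Lambda r]
		\geq e^{- C_{0} \norm{k}_{p}^{p}} \, \bP[\zeta_{0}(\abs{\xi}) \leq \Lambda r]
		\geq e^{- C_{0} \norm{k}_{p}^{p}} F(r) .
	\]
	By truncation, $\mu(B(T k, 3 \Lambda r)) \geq e^{- C_{0} \norm{k}_{p}^{p}} F(r)$ for all $k \in \ell^{p}$.

	To remove the constants, choose $0 < \eta < 1 - \norm{h}_{p}$ with $1 + 3 \Lambda \eta \leq \kappa$.
	Splitting $h$ at a large index, write $h = (1 - \eta) h' + \eta h''$, where $h'$ is finitely supported, $\norm{h'}_{p} < 1$, and $C_{0} \norm{h''}_{p}^{p} \leq b$.
	Since $\mu$ is log-concave,
	\[
		\mu(B(t T h, \kappa r)) \geq \mu(B(t T h', r))^{1 - \eta} \, \mu(B(t T h'', 3 \Lambda r))^{\eta} \geq c F(r) e^{- b t^{p}} . \qedhere
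	\]
\end{proof}

For Gaussian measures on Hilbert space, the first assertion of the next lemma was proved by \citet{LST2026} using a packing argument.

\begin{lemma}[Rapid variation]
	\label{lem:rapid}
	Let $\lambda > 1$.
	Then $F(r) / F(\lambda r) \to 0$ as $r \to 0$.
	If the series is of Weibull type, then $0 < G < \infty$ and $G(\theta) / G(\lambda \theta) \to 0$ as $\theta \to 0$.
\end{lemma}

\begin{proof}
	Fix $N$.
	After permuting finitely many terms, we may assume that $x_{1}, \dots, x_{N}$ are linearly independent.
	Choose $s$ in the interior of the support of $f$ with $\bP[\abs{\xi_{1}} \leq s]^{N} \geq 1/2$.
	Condition on $Z \defeq \sum_{n > N} \xi_{n} x_{n}$, and let
	\[
		Q \defeq \{ y \in [-s, s]^{N} \mid \norm{T y + Z} < r \} .
	\]
	This set has diameter at most $C r$, uniformly in $Z$.
	If it is non-empty, dilate it by the factor $\kappa \defeq (1 + \lambda) / 2$ about some $y_{0} \in Q$.
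	The image $y'$ of $y \in Q$ satisfies
	\[
		\norm{T y' + Z} = \norm{\kappa (T y + Z) - (\kappa - 1) (T y_{0} + Z)} < \lambda r .
	\]
	Also $\abs{y' - y} \leq C r$, so uniform continuity gives $\prod_{n} f(y_{n}') \geq \frac{1}{2} \prod_{n} f(y_{n})$ for small $r$, uniformly in $y$ and $Z$.
	Changing variables, averaging over $Z$, and using Lemma~\ref{lem:Harris}(b), we find that
	\[
		F(\lambda r) \geq \tfrac{1}{2} \kappa^{N} \, \bP \Bigl[ \norm{X} < r, \ \max_{n \leq N} \abs{\xi_{n}} \leq s \Bigr] \geq \tfrac{1}{4} \kappa^{N} F(r)
	\]
	for small $r$.
	As $N$ is arbitrary, the first assertion follows.

	Since $f$ is bounded, $0 < F(r) \leq C r$, and hence $0 < G < \infty$.
	Split the integral defining $G(\theta)$ at $t_{0} \geq 1$, and note that
	\[
		\lambda \theta G(\lambda \theta) = \int_{0}^{\infty} F(\lambda t \theta) \, \omega(t) \, \frac{\rd t}{t} = \int_{0}^{\infty} F(t \theta) \, \omega(t / \lambda) \, \frac{\rd t}{t} .
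	\]
	This gives
	\[
		\frac{G(\theta)}{\lambda G(\lambda \theta)} \leq \sup_{0 < r \leq t_{0} \theta} \frac{F(r)}{F(\lambda r)} + \sup_{t \geq t_{0}} \frac{\omega(t)}{\omega(t / \lambda)} ,
	\]
	where the last term is absent if $p = \infty$.
	If $p < \infty$, then $V(t) - V(t / \lambda) \to \infty$.
	Let $\theta \to 0$ and then $t_{0} \to \infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:heavy} and~\ref{thm:universal}}

A heavy-tailed series is typically large because of a single term \citep[see, e.g.,][]{Hult2008}.
This principle describes the part of a cone at distance of order $1 / \theta$ from the origin, and Lemma~\ref{lem:Harris} shows that the nearer part is negligible.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
	By Definition~\ref{def:angular}, it suffices to prove that $\theta^{- \alpha} \mu(\cC(v, \theta)) \to w(v)$.
	Let $D \defeq \dist(X, \bR v)$ and $P \defeq \{ n \mid x_{n} \in \bR v \}$.
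	Changing signs, we may assume that $e_{n} = v$ for $n \in P$.
	The variable $D$ is independent of any finite family of the $\xi_{n}$, $n \in P$.
	For $\theta \leq 1/2$,
	\begin{equation}
		\label{eq:in_cone}
		X \in \cC(v, \theta) \implies D < \frac{\theta \norm{X}}{1 - \theta} \leq 2 \theta \norm{X}
		\quad \text{and} \quad \Bigl\lVert \frac{X}{\norm{X}} - v \Bigr\rVert < 2 \theta .
	\end{equation}

	\medskip\noindent\textbf{Step 1: Estimate small values of $D$ and large values of the remainder.}
	For each $k$, some $k$ of the $x_{n}$ are linearly independent modulo $\bR v$.
	Given the other coefficients, the event $\{ D < r \}$ confines these $k$ coefficients to a set of diameter at most $C r$.
	Hence $\bP[D < r] \leq C_{k} r^{k}$, and $D$ has negative moments of all orders.
	Since $\xi_{n} x_{n} \to 0$ almost surely, the Borel--Cantelli lemma gives $\sum_{n} \norm{x_{n}}^{\alpha} < \infty$.
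	Thus $w(v) < \infty$.

	By \eqref{eq:R_tail}, $\bP[R_{1} > s] \leq C s^{- \alpha}$.
	Lemma~\ref{lem:max} therefore applies for every $m$, with $s_{0} = 1$ and $\Lambda = \Lambda_{0} m^{1 / \alpha}$ for a fixed $\Lambda_{0}$.
	Put $\eta_{N} \defeq \Lambda_{0} (\zeta_{N}(\one) + z_{N})$, so that $\eta_{N} \to 0$.
	Taking $m = \lfloor (t / \eta_{N})^{\alpha} \rfloor$ when $t \geq \eta_{N}$, we obtain
	\begin{equation}
		\label{eq:heavy_tail}
		\bP[\zeta_{N}(R) > t] \leq 2 (\eta_{N} / t)^{\alpha} \quad \text{for all $t > 0$ and $N \geq 0$.}
	\end{equation}

	\medskip\noindent\textbf{Step 2: Discard the near part of the cone.}
	Let $0 < \delta < 1$.
	Decompose dyadically in $\norm{X}$, which is at most $\zeta_{0}(R)$, and apply Lemma~\ref{lem:Harris}(a) to the cylinders $\{ x \mid \dist(x, \bR v) < r \}$.
	By \eqref{eq:in_cone} and Step~1 with $k \geq \alpha + 1$,
	\[
		\bP[X \in \cC(v, \theta), \ \norm{X} \leq \delta / \theta]
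		\leq \sum_{i \geq 0} \bP[D < 2^{1 - i} \delta] \; \bP[\zeta_{0}(R) > 2^{- 1 - i} \delta / \theta]
		\leq C \delta \theta^{\alpha} .
	\]

	\medskip\noindent\textbf{Step 3: Bound the far part from above.}
	Fix $N$, and write $X$ as the sum of the independent vectors $\xi_{1} x_{1}, \dots, \xi_{N} x_{N}$ and $\sum_{n > N} \xi_{n} x_{n}$.
	By \eqref{eq:heavy_tail}, two of these exceed $\theta^{- 2/3}$ in norm with probability $O(\theta^{4 \alpha / 3})$, and the last exceeds $\delta / (2 \theta)$ with probability at most $2 (2 \eta_{N} \theta / \delta)^{\alpha}$.
	Outside these events, and for small $\theta$, the condition $\norm{X} > \delta / \theta$ implies that
	\[
		\norm{X - \xi_{n} x_{n}} \leq N \theta^{- 2/3} \leq N \delta^{-1} \theta^{1/3} \norm{X} \quad \text{for some $n \leq N$.}
	\]
	If also $X \in \cC(v, \theta)$, then \eqref{eq:in_cone} gives $\norm{v - \sign(\xi_{n}) e_{n}} = O(\theta^{1/3})$.
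	There are only finitely many $n \leq N$, so for small $\theta$ this forces $n \in P$ and $\xi_{n} > 0$.
	By \eqref{eq:in_cone} again, $\xi_{n} \norm{x_{n}} > (1 - C \theta^{1/3}) D / \theta$.
	Conditioning on $D$ and using dominated convergence, we see that this event has probability $(c_{f} \norm{x_{n}}^{\alpha} \bE[D^{- \alpha}] + o(1)) \theta^{\alpha}$.
	Together with Step~2, this yields
	\[
		\limsup_{\theta \to 0} \theta^{- \alpha} \mu(\cC(v, \theta)) \leq C \delta + 2 (2 \eta_{N} / \delta)^{\alpha} + w(v) ,
	\]
	with $C$ independent of $N$ and $\delta$.
	Let $N \to \infty$ and then $\delta \to 0$.

	\medskip\noindent\textbf{Step 4: Prove the matching lower bound.}
	For $n \in P$, let $Z_{n} \defeq X - \xi_{n} x_{n}$ and
	\[
		\Omega_{n} \defeq \{ \xi_{n} \norm{x_{n}} > D / \theta + 2 \norm{Z_{n}} \} .
	\]
	There is $s$ with $\norm{Z_{n} - s v} = D$ and $\abs{s} \leq 2 \norm{Z_{n}}$.
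	On $\Omega_{n}$, the number $t \defeq \xi_{n} \norm{x_{n}} + s$ satisfies $\norm{X - t v} = D < t \theta$, so $X \in \cC(v, \theta)$.
	Conditioning on $Z_{n}$ gives $\theta^{- \alpha} \bP[\Omega_{n}] \to c_{f} \norm{x_{n}}^{\alpha} \bE[D^{- \alpha}]$.
	For distinct $n, k \in P$, we have $\bP[\Omega_{n} \cap \Omega_{k}] \leq C \theta^{2 \alpha} \bE[D^{- 2 \alpha}]$.
	Bonferroni's inequality over finite subsets of $P$ now gives $\liminf_{\theta \to 0} \theta^{- \alpha} \mu(\cC(v, \theta)) \geq w(v)$.
\end{proof}

Without information on the tails, we compare two cones directly, using only that two large coefficients cost more than one.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
	The complement of $\Sigma$ is open.
	Let $u \in \cS$ be a finite combination of the $x_{n}$, and let $0 < \varepsilon < 1/4$.
	Since $\norm{x_{n}} \to 0$, the normalisation of $u + \varepsilon (e_{n} + e_{n + 1})$ lies outside $\Sigma$ for large $n$.
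	Hence $\Sigma$ is nowhere dense.

	For a finite set $P \subset \bN$, let $Z_{P} \defeq X - \sum_{n \in P} \xi_{n} x_{n}$ and
	\[
		H_{P}(x, r) \defeq \int_{\bR^{P}} \bP[T y + Z_{P} \in B(x, r)] \, \rd y .
	\]
	Apply Lemma~\ref{lem:Harris}(a) with the coefficients in $P$ uniform on $[-L, L]$, and let $L \to \infty$.
	This shows that $H_{P}(x, r) \leq H_{P}(0, r)$.
	We claim that
	\begin{equation}
		\label{eq:H}
		c (1 + r)^{\abs{P}} F(r) \leq H_{P}(0, r) \leq C (1 + r)^{\abs{P}} F(r) \quad \text{for all $r > 0$.}
	\end{equation}
	Indeed, when $x = 0$, the integrand vanishes unless $\abs{y_{n}} \leq \norm{x_{n}^{\ast}} r$ for all $n \in P$.
	For $r$ below some $r_{0}$, the density $\prod_{n \in P} f(y_{n})$ is bounded above and away from zero on this box, which gives \eqref{eq:H}.
	For $r \geq r_{0}$, we have $F(r_{0}) \leq F(r) \leq 1$; the integrand is at most $1$ on the box, and at least $\bP[\norm{Z_{P}} < r_{0} / 2] > 0$ when $\norm{T y} < r / 2$.
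	This proves the claim.

	Relabel so that $\norm{x_{1}} = a$.
	Given $v \notin \Sigma$, choose a two-element set $P$ and numbers $1 / a < \tau' < \tau < \min_{n \in P} \abs{x_{n}^{\ast}(v)}$.
	For small $\theta$ and all $t > 0$, the event $X \in B(t v, t \theta)$ forces $\abs{\xi_{n}} > \tau t$ for both $n \in P$, while $X \in B(t e_{1}, t \theta)$ forces $\abs{\xi_{1}} < \tau' t$.
	The same constraints hold for the variables of integration in $H_{P}(t v, t \theta)$ and $H_{\{ 1 \}}(t e_{1}, t \theta)$, and $H_{\{ 1 \}}(t e_{1}, r) = H_{\{ 1 \}}(0, r)$.
	By \eqref{eq:H}, therefore,
	\[
		\mu(B(t v, t \theta)) \leq C f(\tau t)^{2} (1 + t \theta)^{2} F(t \theta),
		\qquad
		\mu(B(t e_{1}, t \theta)) \geq c f(\tau' t) (1 + t \theta) F(t \theta) .
	\]
	Let $\lambda \defeq \tau / \tau'$ and $1 < \kappa < \sqrt{\lambda}$.
	For small $\theta$ and all $t > 0$, these bounds give
	\[
		\mu(B(t v, \kappa t \theta)) \leq C \, (1 + t) f(\tau t) \, \frac{F(\kappa t \theta)}{F(\lambda t \theta / \kappa)} \; \mu(B(\lambda t e_{1}, \lambda t \theta / \kappa)) .
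	\]
	The factor $(1 + t) f(\tau t)$ is bounded and tends to zero as $t \to \infty$, because $f$ is monotone and integrable.
	The quotient is at most $1$, and by Lemma~\ref{lem:rapid} it tends to zero with $\theta$, uniformly for bounded $t$.
	Their product thus tends to zero uniformly in $t > 0$.
	Integrating against $\rd t / t$ yields $J(v, \kappa \theta) = o(J(e_{1}, \theta / \kappa))$, and $J(e_{1}, \theta / \kappa) > 0$.
	By \eqref{eq:cap_J}, $v$ is dominated.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Let $\Phi \colon \cS \to \bR$ be a continuous potential with $e^{- \Phi} \in L^{1}(\nu)$, and let $\nu^{\Phi}$ be the posterior probability measure proportional to $e^{- \Phi} \nu$.

\begin{definition}
	A point $v \in \cS$ is a \emph{weak MAP estimator} if
	\[
		\liminf_{\theta \to 0} \frac{\nu^{\Phi}(\BS(v, \theta))}{\nu^{\Phi}(\BS(u, \theta))} \geq 1 \quad \text{for all $u \in \supp(\nu)$.}
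	\]
	It is a \emph{strong MAP estimator} if $\nu^{\Phi}(\BS(v, \theta)) / \sup_{u} \nu^{\Phi}(\BS(u, \theta)) \to 1$.
	For fixed $\theta$, we call $v$ an \emph{approximate radius-$\theta$ mode} of $\nu^{\Phi}$ if this last ratio is at least $1/2$.
\end{definition}

Strong MAP estimators are weak ones, and approximate radius-$\theta$ modes always exist.
When $\Phi = 0$, we speak of weak and strong modes of $\nu$.

\begin{corollary}
	\label{cor:MAP}
	\leavevmode
	\begin{enumerate}
		\item Under the hypotheses of Theorem~\ref{thm:main}, \ref{thm:heavy}, or~\ref{thm:universal}, every weak MAP estimator lies in $\cE$, in $\{ \pm e_{n} \mid n \in \bN \}$, or in $\Sigma$, respectively.
		\item Under the hypotheses of Corollary~\ref{cor:OM}(b), weak MAP estimators exist and are exactly the minimisers of $\Phi$ on $\cE$.
		Under those of Theorem~\ref{thm:heavy}, they are exactly the minimisers, if any, of $\Phi - \log w$.
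		\item Let the series be of Weibull type and let $\Phi$ be bounded below.
		If $\theta_{j} \to 0$ and $v_{j}$ is an approximate radius-$\theta_{j}$ mode of $\nu^{\Phi}$, then $\dist(v_{j}, \cE) \to 0$.
	\end{enumerate}
\end{corollary}

\begin{proof}
	By continuity, $\int_{\BS(v, \theta)} e^{- \Phi} \, \rd \nu = (e^{- \Phi(v)} + o(1)) \, \nu(\BS(v, \theta))$ for each $v$.
	Hence a point dominated for $\nu$ is not a weak MAP estimator, which gives (a).
	Likewise, if $I$ is an exhaustive OM functional for $\nu$, then the weak MAP estimators are the minimisers of $I + \Phi$ (\citealp[Proposition~4.1]{Ayanbayev2022a}; \citealp[Proposition~2.6]{Lambley2023}).
	This gives (b), since $\cE$ is compact.

	For (c), let $A \defeq \{ v \in \cS \mid \dist(v, \cE) \geq \delta \}$ with $\delta > 0$ small.
	As $g$ has compact sublevel sets, there is $\lambda$ with $1 < \lambda < \inf_{A} g$.
	Theorem~\ref{thm:main} then provides $u \in \supp(\nu)$ with $\sup_{v \in A} \nu(\BS(v, \theta)) = o(\nu(\BS(u, \theta)))$.
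	The same relation holds for $\nu^{\Phi}$, because $\Phi$ is bounded below and continuous at $u$.
	So $v_{j} \notin A$ for large $j$.
\end{proof}

For the Hilbert-space Besov priors of Corollary~\ref{cor:OM}(c), the data thus have a very limited role.
If $p \leq 2$ and $a_{1} > a_{2}$, they choose one sign.
If $p > 2$, they choose the signs of all the coefficients but have no effect on their sizes.
For a normalised Cauchy prior in the same basis, they choose one signed basis vector.

\begin{remark}
	\citet{LST2026} also ask whether strong MAP estimators exist for an angular central Gaussian prior $\nu$ when $\Phi$ is unbounded below.
	They need not.
	Theorem~\ref{thm:main}(a) implies $M(\theta) \to 0$, so we can choose $\theta_{n} \to 0$ with $M(\theta_{n}) \leq n^{-3}$.
	Take an orthonormal sequence $(\psi_{n})$ and continuous functions $\chi_{n} \geq 0$, vanishing outside $\BS(\psi_{n}, \theta_{n})$, with $\int \chi_{n} \, \rd \nu = n^{-2}$.
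	The sum in $e^{- \Phi} \defeq 1 + \sum_{n} \chi_{n}$ is locally finite, so $\Phi$ is continuous, and $e^{- \Phi}$ is integrable.
	Then $\nu^{\Phi}(\BS(\psi_{n}, \theta_{n})) \geq c n^{-2}$, whereas $\nu^{\Phi}(\BS(v, \theta_{n})) = O(n^{-3})$ for each fixed $v$.
\end{remark}

The collapse in Corollary~\ref{cor:MAP} comes from shrinking the radius while the data stay fixed.
Theorem~\ref{thm:main} retains the whole of $\norm{\cdot}_{E}$, and this can be recovered as a penalty.

\begin{corollary}
	\label{cor:renormalised}
	Let the series be of Weibull type with $p < \infty$.
	Suppose that $V(t) \sim b t^{p}$ as $t \to \infty$ and $- \log F(r) \sim c_{0} r^{- \gamma}$ as $r \to 0$, where $b, c_{0}, \gamma > 0$.
	Define $q$ and $c_{\star}$ by
	\[
		\frac{1}{q} = \frac{1}{p} + \frac{1}{\gamma}, \qquad c_{\star} \defeq \min_{s > 0} \bigl( b s^{p} + c_{0} s^{- \gamma} \bigr) .
	\]
	\begin{enumerate}
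		\item If the series is of Besov type, then
		\[
			\lim_{\theta \to 0} - \theta^{q} \log \nu(\BS(v, \theta)) = c_{\star} \norm{v}_{E}^{q} \quad \text{for every $v \in \cS$.}
		\]
		\item Let $\Phi$ be continuous and bounded below.
		Let $\theta_{j} \to 0$ and $\beta_{j} \geq 0$ satisfy $\beta_{j} \theta_{j}^{q} \to \beta \in [0, \infty)$, and let $v_{j}$ be an approximate radius-$\theta_{j}$ mode of $\nu^{\beta_{j} \Phi}$.
		Then $(v_{j})$ is relatively compact, and each of its limit points minimises $\beta \Phi + c_{\star} \norm{\cdot}_{E}^{q}$ on $\cS$.
	\end{enumerate}
\end{corollary}

\begin{proof}
	The substitution $t = s \theta^{- q / p}$ gives
	\[
		\theta G(\theta) = \int_{0}^{\infty} \exp \bigl( - \theta^{- q} L_{\theta}(s) \bigr) \, \frac{\rd s}{s},
		\qquad
		L_{\theta}(s) \defeq \theta^{q} \bigl( V(s \theta^{- q / p}) - \log F(s \theta^{q / \gamma}) \bigr) .
	\]
	Here $L_{\theta}(s) \to b s^{p} + c_{0} s^{- \gamma}$ locally uniformly on $(0, \infty)$, and $L_{\theta}(s) \geq c \max \{ s^{p}, s^{- \gamma} \}$ for all $s$ when $\theta$ is small.
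	Laplace's method gives $- \theta^{q} \log G(\theta) \to c_{\star}$.
	By \eqref{eq:upper_G} and \eqref{eq:lower_G}, therefore,
	\begin{align}
		\liminf_{\theta \to 0} \, \inf_{v \in A} \bigl( - \theta^{q} \log \nu(\BS(v, \theta)) \bigr) & \geq c_{\star} \inf_{A} \norm{\cdot}_{E}^{q} , \label{eq:log_upper} \\
		\limsup_{\theta \to 0} \bigl( - \theta^{q} \log \nu(\BS(T h, \theta)) \bigr) & \leq c_{\star} \norm{h}_{p}^{q} , \label{eq:log_lower}
	\end{align}
	for closed $A \subseteq \cS$ and for $h$ as in \eqref{eq:lower_G}.
	This proves (a).

	For (b), we may assume that $\Phi \geq 0$.
	Let
	\[
		I_{j}(v) \defeq - \theta_{j}^{q} \log \int_{\BS(v, \theta_{j})} e^{- \beta_{j} \Phi} \, \rd \nu,
		\qquad
		m \defeq \inf_{\cS} \bigl( \beta \Phi + c_{\star} \norm{\cdot}_{E}^{q} \bigr) < \infty .
	\]
	We have $I_{j}(v_{j}) \leq \inf I_{j} + \theta_{j}^{q} \log 2$.
	So \eqref{eq:log_lower}, \eqref{eq:truncation}, and the continuity of $\Phi$ give $\limsup_{j} I_{j}(v_{j}) \leq m$.
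	Choose $\tau$ with $c_{\star} \tau^{q} > m$.
	Applying \eqref{eq:log_upper} to the sets $\{ v \in \cS \mid \dist(v, \tau K) \geq \delta \}$ shows that $\dist(v_{j}, \tau K) \to 0$.
	Hence $(v_{j})$ is relatively compact.
	Suppose that $v_{j} \to v$ along a subsequence.
	Apply \eqref{eq:log_upper} to shrinking closed neighbourhoods of $v$.
	Since $\norm{\cdot}_{E}$ is lower semicontinuous and $\Phi$ is continuous, we get $\beta \Phi(v) + c_{\star} \norm{v}_{E}^{q} \leq \liminf_{j} I_{j}(v_{j}) \leq m$ along that subsequence.
\end{proof}

For Brownian motion as in Example~\ref{ex:Gaussian}, the classical asymptotic $- \log F(r) \sim \pi^{2} / (8 r^{2})$ gives
\[
	\lim_{\theta \to 0} - \theta \log \nu(\BS(v, \theta)) = \frac{\pi}{2} \norm{\dot{v}}_{L^{2}} ,
\]
where the right-hand side is infinite outside the Cameron--Martin space.
For the $B^{s}_{pp}$ prior on $L^{2}$ of the $d$-dimensional torus, with $s > d / p$, the weights are $a_{n} = n^{- s / d - 1/2 + 1 / p}$.
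Then $- \log F(r) \sim c_{0} r^{- \gamma}$ with $1 / \gamma = s / d - 1 / p$ \citep{Aurzada2007}, so $q = d / s$ for every $p$.
The renormalised functional is thus a power of the norm, although the calculation in Section~\ref{subsec:finite} would suggest its logarithm.

If $\beta_{j}$ is read as an inverse noise variance, Corollary~\ref{cor:renormalised}(b) locates the radius at which the data lose their influence.
For $\theta_{j}$ of order $\beta_{j}^{- 1 / q}$, the modes solve a Tikhonov problem over all of $\cS \cap E$ in the limit.
For $\theta_{j} = o(\beta_{j}^{- 1 / q})$, they approach the extremals.

\section{Future work}
\label{sec:future}

Theorem~\ref{thm:main} determines radii to first order.
It does not compare two extremals that are unrelated by symmetry, and it does not decide whether strong modes exist, which \citet{LST2026} proved for Gaussian measures on Hilbert space.
Both questions require finer asymptotics.

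Outside Hilbert space, the chordal metric $\norm{u - v}$ need not be angular.
For series of Weibull type, \eqref{eq:chordal} and Theorem~\ref{thm:main} still confine its weak modes to the compact set $\{ g \leq 2 \}$, but we have not located them within that set.

Finally, it would be useful to know how much dependence between the coefficients can be allowed.
Log-concavity alone does not force one direction to dominate another.
Condition a centred Gaussian measure on the unit ball of a Hilbert space.
A rotation in the span of finitely many eigenvectors changes this log-concave measure by a density that is bounded above and away from zero.
After normalisation, any two points of a dense subset of the sphere therefore carry caps of comparable mass at all radii.

\end{document}
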